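# When Is a Shuffled Trajectory Still a Trajectory? On the Redundancy of Positional Encoding for Affine Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The first order difference equation $x_{i+1}=Ax_i+b$ is used as a model of an in-context learning task that depends on prompt order, and hence on positional encoding (PE). We ask whether the order carries any information that the states themselves do not. Call an invertible $A\in\mathbb R^{d\times d}$ non-resonant if no two distinct elements of $\{1\}\cup\operatorname{spec}A$ have a root of unity as their ratio. We prove that, for every non-resonant system and every initial state, an unordered set of $\tilde{\mathcal O}(d^5)$ consecutive states determines their order up to reversal. No genericity, spectral gap or diagonalizability is assumed. For resonant systems we classify the ambiguity: a long trajectory can only be rearranged by permuting and reversing residue classes of time, and all such rearrangements can occur. For generic systems the exact threshold is $d+3$ states, whereas some non-resonant systems need more than $2d+1$. Consequently, a two-block Transformer without PE can predict the next state to any accuracy, however the examples are permuted.

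## 1 Introduction

In-context learning (ICL) can be very sensitive to the order of the examples (Lu et al., 2021). An unmasked Transformer has access to that order only through its positional encoding. The paper *On the Effect of Positional Encoding for In-context Learning in Transformers*, cited below as [PE-ICL], studies this effect on two tasks. Linear regression is its order-invariant task, and the equation $x_{i+1}=Ax_i+b$ is its order-sensitive one. For the second task, its Theorem 3.4 gives a Transformer with PE whose error is at most $(\sqrt k\,d+\sqrt d)\epsilon$ when $k$ examples are permuted.

That bound treats a permutation as damage to the data. However, a permutation destroys information only if the same states, in another order, could have come from another system. This suggests a more basic question:

> *Which rearrangements of an affine trajectory are again affine trajectories?*

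Reversal is always possible for an invertible system. Other ambiguities can persist at every length. For example, the zigzag $(i,(-1)^i)$, $0\le i<2r$, remains an affine trajectory when read in the order $1,0,3,2,\dots$. We show that, beyond a polynomial length, every ambiguity other than reversal comes from roots of unity in the spectrum.

Our contributions are the following:

- We classify the rearrangements of every sufficiently long trajectory of an invertible system. In the non-resonant case, $\mathcal O(d^5\log^8(2d))$ states leave only reversal (section 3.2).
- We show that generic systems need exactly $d+3$ unordered states, one more than when the order is given. The non-resonant worst case needs more than $2d+1$ (section 3.3).
- We deduce that a Transformer without PE can solve the task with an error that does not depend on $k$ (section 3.3).

To our knowledge, no earlier work gives a polynomial worst-case bound for this problem. Appendix A discusses the closest results.

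## 2 PRELIMINARIES

### 2.1 TRANSFORMERS

We use the unmasked architecture of [PE-ICL]. A block acts on tokens $\boldsymbol h_0,\dots,\boldsymbol h_{n-1}$ by linear attention and then by an MLP:
$$\boldsymbol h_i\mapsto \boldsymbol h_i+\frac1n\sum_j\langle Q\boldsymbol h_i,K\boldsymbol h_j\rangle V\boldsymbol h_j,\qquad \boldsymbol h_i\mapsto\boldsymbol h_i+W_2\operatorname{ReLU}(W_1\boldsymbol h_i).$$
A state $x$ is embedded as $(x,1,\mathbf 0)$, without PE. The prediction is read from the query token.

### 2.2 SHUFFLED TRAJECTORIES

Write $[n]=\{0,\dots,n-1\}$, where $n\ge3$. A *trajectory* is a sequence $x_0,\dots,x_{n-1}\in\mathbb R^d$ with $x_{i+1}=Ax_i+b$. The first $n-1$ states are the examples, $x_{n-1}$ is the query, and $x_n$ is the target.

**Definition 2.1.** *(Admissible permutation) A permutation $\pi$ of $[n]$ is admissible if the sequence defined by $y_{\pi(i)}=x_i$ is a trajectory of some affine map. No condition is placed on that map.*

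**Definition 2.2.** *(Resonance order) For invertible $A$, let $\Lambda=\{1\}\cup\operatorname{spec}A$. The resonance order $q$ is the least common multiple of the orders of the roots of unity that occur among the ratios $\lambda/\lambda'$ with $\lambda,\lambda'\in\Lambda$. We call $A$ non-resonant if $q=1$.*

Almost every matrix is non-resonant. So is every matrix with positive real spectrum, whatever its Jordan structure.

## 3 MAIN RESULTS

We first outline the argument, then treat arbitrary trajectories, and finally turn to generic trajectories and to Transformers.

### 3.1 HIGH LEVEL APPROACH

Suppose that $q=1$ and that $\pi$ is admissible but is neither the identity nor the reversal. If $\mu$ is a characteristic root of the rearranged trajectory, then $\mu^{\pi(i)}$ satisfies a linear recurrence of order at most $d+1$. In the main case, $\mu$ is not a root of unity. The proof then has three parts.

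1. **A bound on total height.** Every $z$ for which $z^{\pi(i)}$ satisfies a short recurrence is a zero of high multiplicity of a single nonzero minor of the matrix $(t^{\pi(i+j)})$. These numbers are therefore algebraic, and their Weil heights sum to at most $\log n$.
2. **A lower bound for one height.** If the height of $\mu$ were very small, then $\mu$ would have many conjugates. Non-resonance forces their pairwise products to be largely distinct, which would violate the first bound. Hence the height of $\mu$ is at least $d^{-2}$, up to factors of $\log n$.
3. **Amplification.** Polynomials in the state also satisfy recurrences in both orders. A space of $\tilde{\mathcal O}(d^4)$ such sequences has too much total height, which is a contradiction.

### 3.2 RIGIDITY OF EVERY LONG TRAJECTORY

> **Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $A$ be invertible with resonance order $q$, and let $x_0,\dots,x_{n-1}$ be a trajectory of distinct states with*
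> $$n\ge Cq^2(d+1)^5\log^8n.\tag{1}$$
> *Then every admissible permutation maps each residue class modulo $q$ in $[n]$ onto a residue class modulo $q$ in $[n]$, either increasingly or decreasingly.*

Thus at most $2^q q!$ of the $n!$ orders are admissible. Condition (1) holds once $n$ exceeds a constant times $q^2d^5\log^8(2qd)$. The proofs for this section are in Appendix B.

> **Corollary 3.1.** *Let $A$ be non-resonant, let $x_1\ne x_0$, and let $n\ge C(d+1)^5\log^8n$. Then only the identity and the reversal are admissible. The unordered examples and the query determine $x_n$ and all later states.*

The list of permutations in Theorem 3.1 cannot be shortened.

**Proposition 1.** *For every $q$ there is a system of dimension $2q$ and resonance order $q$, with a trajectory of distinct states, for which every permutation described in Theorem 3.1 is admissible. If $q\ge2$, there are arbitrarily long prompts whose unordered examples and query do not determine the target.*

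### 3.3 CONTEXT LENGTH AND TRANSFORMERS WITHOUT PE

Generically, $d+2$ ordered states determine $(A,b)$. Forgetting the order costs exactly one more state.

> **Theorem 3.2.** *Let $n\ge d+3$. For $(A,b,x_0)$ outside the zero set of a nonzero polynomial, the states are distinct and only the identity and the reversal are admissible. For $n=d+2$, generically every permutation is admissible.*

The generic threshold does not extend to all non-resonant systems.

**Proposition 2.** *For every $d\ge2$ there are two non-resonant systems with trajectories of $2d+1$ distinct states that have the same unordered examples, the same query, and different targets.*

> **Corollary 3.2.** *Let $n\ge C(d+1)^5\log^8n$, and let $\mathcal K$ be a compact set of triples $(A,b,x_0)$ with $A$ non-resonant. For every $\epsilon>0$ there is a two-block, one-head Transformer without PE such that*
> $$\|\hat x_n-x_n\|_2\le\epsilon$$
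> *for every triple in $\mathcal K$ and every permutation of the examples. The same holds for every $n\ge d+3$ if $\mathcal K$ is a compact set avoiding the exceptional set of Theorem 3.2.*

The proofs are in Appendix C.

**Remark 3.1.** Unlike the bound in [PE-ICL], this error has no term in $k$. On the other hand, Corollary 3.2 is only a statement about expressivity. It gives no bound on the width and says nothing about training.

## 4 CONCLUSION

For noiseless non-resonant affine dynamics, a polynomially long prompt determines its own order up to the direction of time, and the query fixes that direction. Any benefit of PE in this regime therefore concerns computation or conditioning. For resonant dynamics, positions can remain necessary at every length, but only to order and orient $q$ residue classes. We have not determined the sharp worst-case threshold for non-resonant systems. It lies between $2d+2$ and $\mathcal O(d^5\log^8(2d))$.

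## A RELATED WORK

**Positional Encoding.** The task and the architecture come from [PE-ICL]. Permutation equivariance is the usual reason for regarding PE as necessary (see Cirrincione, 2026). That reason applies only if two valid inputs with different targets are permutations of each other, which is the possibility studied here. The sum-pooling construction in Corollary 3.2 is that of Zaheer et al. (2017).

**Dynamics without Time Labels.** Huang and Schneider (2009), Zeng et al. (2023) and Tran et al. (2026) estimate dynamics from unordered data under statistical models of the noise or of the sampling times. Unlabeled sensing (Unnikrishnan et al., 2018) gives exact thresholds for shuffled regression with a known generic design. In our problem the design and the responses are the same shuffled set, and Theorem 3.1 holds for every trajectory.

**Orbits and Recurrences.** Under a hypothesis on the eigenvalues, Ghioca and Nguyen (2016) show that the times at which infinite affine orbits meet form finitely many progressions. Single points count as progressions, so their theorem does not constrain finite segments. Pólya (1921) showed that an infinite rational recurrence sequence whose terms involve finitely many primes eventually interlaces geometric progressions. Proposition B.1 below is a finite statement in the same spirit. Brison and Nogueira (2003, 2019) study reorderings of finite groups of roots of unity that satisfy a recurrence, a periodic case that (1) excludes.

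The standard route to uniform bounds is through unit equations (Evertse et al., 2002; Amoroso and Viada, 2009). Those bounds are superexponential in the number of terms and do not directly cover Jordan blocks, and we do not use them. Hankel determinants, auxiliary polynomials with multiple zeros, and Cauchy–Schwarz estimates of multiplicative energy are all classical tools. The one deep result that we use is Dobrowolski's theorem.

## B PROOFS FOR SECTION 3.2

Throughout, $m=d+1$ and $L=\log n$. We assume (1) with $C$ sufficiently large. The letter $\ell$ denotes the size of a residue class modulo $q$ in $[n]$, so that
$$\ell\ge \frac n{2q}\ge \frac C2\,qm^5L^8.\tag{2}$$

### B.1 USEFUL LEMMAS

A *recurrence sequence* is a function $f(k)=\sum_\gamma P_\gamma(k)\gamma^k$ on $\mathbb Z$, with finitely many *roots* $\gamma\in\mathbb C^*$ and nonzero polynomials $P_\gamma$. This representation is unique. The *order* of $f$ is $\sum_\gamma(1+\deg P_\gamma)$. We call $f$ *non-degenerate* if no ratio of two distinct roots is a root of unity. We use two standard facts (Everest et al., 2003).

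- **(R1)** Order is subadditive and submultiplicative. A sequence of order at most $s$ that vanishes at $s$ consecutive integers is zero.
- **(R2)** A finite-dimensional shift-invariant space $W$ of functions on $\mathbb Z$ is the solution space of a recurrence with monic characteristic polynomial $F_W$. Here $\deg F_W=\dim W$ and $F_W(0)\neq0$. The sequences $k^s\gamma^k$, with $s$ less than the multiplicity of $\gamma$ in $F_W$, form a basis. The restriction $W|_{[n]}$ has dimension $\min(n,\dim W)$.

Let $h$ be the absolute logarithmic Weil height on nonzero algebraic numbers (Bombieri and Gubler, 2006, Chapter 1).

- **(H1)** Conjugates have equal height, $h(zw)\le h(z)+h(w)$, and $h(z^s)=|s|h(z)$ for $s\in\mathbb Z$.
- **(H2)** If $0\ne\Delta\in\mathbb Z[t]$, the heights of its nonzero roots, counted with multiplicity, sum to at most $\log\max_{|t|=1}|\Delta(t)|$.
- **(H3)** (Dobrowolski, 1979, in a weakened form.) There is an absolute $c>0$ such that $D\,h(z)\ge c(\log 3D)^{-3}$ whenever $z$ has degree $D$ and is not a root of unity.

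By (H3), there is an absolute $c_0\in(0,1]$ such that
$$\deg(z)\,h(z)\ge\eta:=c_0L^{-3}\quad\text{if $\deg z\le n^2$ and $z$ is not a root of unity.}\tag{3}$$

The quotient of $\mathbb C^*$ by the roots of unity is a torsion-free abelian group, so it has a total order compatible with multiplication. We fix such an order and compare roots through their classes. The roots of a non-degenerate sequence are then strictly ordered.

**Lemma B.1.** *If $f,g$ are recurrence sequences, $f$ is non-degenerate, and $fg=1$, then $f(k)=c\gamma^k$ for some $c,\gamma\in\mathbb C^*$.*

*Proof.* Let $\gamma$ be the greatest root of $f$, and let $\delta$ be a root of $g$ of greatest class. The coefficient of $(\gamma\delta)^k$ in $fg$ is the product of their two coefficients, which is nonzero. Hence $\gamma\delta=1$ and $P_\gamma$ is constant. Likewise $\gamma_0\delta_0=1$ for roots $\gamma_0,\delta_0$ of least class. Thus $\gamma_0$ and $\gamma$ have the same class, so they are equal. $\square$

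**Lemma B.2.** *Let $\mu\ne0$ be algebraic and let $f\neq0$ have order at most $m$. Suppose that $f(k)=c_k\mu^{e_k}$ for $k\in[\ell]$, with integers $|c_k|\le n$ and $0\le e_k\le n$. Then the roots $\gamma$ of $f$ are algebraic, and*
$$\sum_\gamma h(\gamma)\le4m\big(q\,h(\mu)+L/\ell\big).$$

*Proof.* Let $w$ be the order of $f$, and put $H_k=(f(k+r+s))_{r,s\in[w]}$. A dependence among the rows of $H_0$ would give a shorter recurrence for $f$ by (R1), so $H_0$ is invertible. Also $H_k=M^kH_0$, where $M$ is the companion matrix of $f$. With $\kappa=\ell-2m+1\ge\ell/2$, we obtain
$$\det(tH_0-H_\kappa)=\det H_0\prod_\gamma(t-\gamma^\kappa),$$
where roots are repeated according to multiplicity.

The left side is an integer polynomial in $t$ and $\mu$, so the roots are algebraic. Its degree in $\mu$ is at most $mn$, and the absolute values of its coefficients sum to at most $w!(2n)^w\le(2mn)^m$.

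Let $v$ be a place of a number field containing $\mu$ and the roots, with $|\cdot|_v$ extending a standard absolute value of $\mathbb Q$. Landau's inequality at infinite places and Gauss's lemma at finite places give
$$|\det H_0|_v\prod_\gamma\max(1,|\gamma|_v)^\kappa\le\varepsilon_v\max(1,|\mu|_v)^{mn},$$
with $\varepsilon_v=(2mn)^m$ and $\varepsilon_v=1$ respectively. Take logarithms, sum over $v$ with the usual weights, and apply the product formula. This yields
$$\kappa\sum_\gamma h(\gamma)\le mn\,h(\mu)+m\log(2mn).$$
The claim follows from $n\le2q\ell$ and $\log(2mn)\le2L$. $\square$

### B.2 REDUCTION TO ONE RESIDUE CLASS

Since $A$ is invertible, $x_i$ is defined for all $i\in\mathbb Z$. Let $E$ be the space of sequences $i\mapsto\phi(x_i)$, where $\phi$ ranges over the complex-valued affine functions. It is shift-invariant and contains the constants. Its dimension $m_0$ is at most $m$, and its roots lie in $\Lambda$.

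If two terms of $(x_i)_{i\in\mathbb Z}$ coincide, then all elements of $E$ are periodic. The roots of $F_E$ are then simple roots of unity, and their orders divide $q$ because $1\in\Lambda$. Therefore
$$x_q\ne x_0\ \Longrightarrow\ \text{the states }x_i,\ i\in\mathbb Z,\text{ are distinct.}\tag{4}$$

Fix an admissible $\pi$, and let $y_{\pi(i)}=x_i$.

**Lemma B.3.** *There is a shift-invariant space $U$ of dimension $m_0$, containing the constants, such that $U|_{[n]}$ consists of the sequences $j\mapsto\phi(y_j)$. In particular,*
$$E|_{[n]}=\{u\circ\pi:u\in U\}.\tag{5}$$

*Proof.* The vectors $v_j=(y_j,1)$ span a space of dimension $m_0$, and $v_{j+1}=Bv_j$ for some matrix $B$. Once some $v_j$ depends on its predecessors, their span is $B$-invariant. The first such dependence therefore occurs at $j=m_0$.

Applying powers of $B$ to this dependence gives a recurrence on $[n]$ with monic characteristic polynomial $F$ of degree $m_0$. By dimension, the sequences $\phi(y_j)$ are all of its solutions on $[n]$. In particular $F(1)=0$.

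If $F(0)=0$, the indicator of $j=0$ is a solution. Then a nonzero element of $E$ vanishes at all but one point of $[n]$, contradicting (R1). So $F(0)\ne0$, and we take $U$ to be the solution space on $\mathbb Z$. $\square$

Fix $a\in[q]$, let $\ell$ be the size of its class, and put
$$e(k)=\pi(a+qk)\quad(k\in[\ell]),\qquad E'=\{k\mapsto g(a+qk):g\in E\}.$$
Elements of $E'$ have order at most $m$, and their roots are $q$-th powers of elements of $\Lambda$. By the definition of $q$, these sequences are non-degenerate, and the only root of unity that can be one of their roots is $1$. By (5), each $u\circ e$ with $u\in U$ agrees on $[\ell]$ with an element of $E'$.

**Proposition B.1.** *The function $e$ is affine on $[\ell]$.*

The next two subsections prove this proposition.

### B.3 THE CASE WHERE ALL ROOTS OF $F_U$ ARE ROOTS OF UNITY

Let $\zeta$ be a root of $F_U$, and choose $g\in E'$ equal to $\zeta^{e}$ on $[\ell]$. Then $g\bar g=1$ on $[\ell]$, and hence on $\mathbb Z$ by (R1). Lemma B.1 gives $g(k)=c\gamma^k$. Since $\gamma=\zeta^{e(1)-e(0)}$ is a root of unity, it equals $1$. Thus $\zeta^e$ is constant.

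If $F_U$ were squarefree, every $u\circ e$ would be constant, giving $x_a=x_{a+q}$. So $U$ contains $j\zeta^j$ for some $\zeta$. It follows that $e$ itself agrees on $[\ell]$ with some $f\in E'$.

For each automorphism $\sigma$ of $\mathbb C$, the sequences $\sigma\circ f$ and $f$ agree on $[\ell]$, so they are equal. The set of roots of $f$ is therefore closed under conjugation. By Lemma B.2 with $\mu=1$, its total height is at most $4mL/\ell<\eta$. By (3), all these roots are roots of unity, so they equal $1$. Hence $f$ is a polynomial of some degree $w<m$.

Suppose that $w\ge2$, and put $s=\lfloor(\ell-1)/w\rfloor\ge n/(4qm)$. The $w$-th difference of $f$ with step $1$ is a nonzero integer. Its $w$-th difference with step $s$ thus has absolute value at least $s^w$. Computed from $e(0),e(s),\dots,e(ws)$, that absolute value is at most $2^wn$. So $s\le2\sqrt n$ and $n\le64q^2m^2$, contradicting (1). Therefore $e$ is affine.

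### B.4 THE CASE WHERE $F_U$ HAS A ROOT $\mu$ OF INFINITE ORDER

Choose $f\in E'$ equal to $\mu^e$ on $[\ell]$. Throughout this subsection, assume for contradiction that **$e$ is not affine**.

Say that $F\in\mathbb C[t]$ with $F(0)\neq0$ has *level $S$* if there is a monic polynomial $\sum_{s=0}^w p_st^s$, with $w\le S$, such that
$$F(t)\ \text{ divides }\ \sum_{s=0}^wp_s\,t^{e(k+s)}\qquad\text{for }0\le k<\ell-w.$$
Let $Z_S$ be the set of $z\in\mathbb C^*$ for which $z^e$ agrees on $[\ell]$ with a recurrence sequence of order at most $S$. This set is stable under automorphisms of $\mathbb C$. If $z\in Z_S$, then $t-z$ has level $S$.

**Lemma B.4.** *Let $S\ge1$ be an integer with $2(m+1)S\le\ell$.*

1. *The set $Z_S$ consists of at most $2n$ algebraic numbers, and $\sum_{z\in Z_S}h(z)\le L$.*
2. *The roots of a polynomial of level $S$ are algebraic, and their heights, counted with multiplicity, sum to at most $L$.*

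*Proof.* Consider the matrix
$$H(t)=\big(t^{e(s+k)}\big)_{0\le s<2S,\ 0\le k\le\ell-2S}.$$
We first show that it has a nonzero $2S\times2S$ minor. Otherwise the rows of $H(1/\mu)$ are dependent, so
$$\sum_{s=s_0}^{s_1}c_s\mu^{-e(k+s)}=0\qquad(0\le k\le\ell-2S)$$
with $0\le s_0\le s_1<2S$ and $c_{s_0}c_{s_1}\ne0$. Then $\mu^{-e}$ agrees, on at least $\ell-2S+1$ consecutive integers, with a recurrence sequence $g$ of order less than $2S$. The sequence $fg-1$ vanishes there, and its order is at most $2mS+1\le\ell-2S+1$. Hence $fg=1$. By Lemma B.1, $\mu^{e(k+1)-e(k)}$ is constant. Since $\mu$ has infinite order, $e$ is affine, contrary to assumption.

Fix a nonzero maximal minor $\Delta\in\mathbb Z[t]$. Its degree is at most $2Sn$. Hadamard's inequality gives $|\Delta|\le(2S)^S\le n^S$ on the unit circle.

Let $F$ have level $S$. For each $r\ge w$, replace row $r$ of $H$ by the combination of the original rows $r-w,\dots,r$ with coefficients $p_0,\dots,p_w$. This operation is unitriangular, and it makes at least $S$ rows divisible by $F$. Thus $F^S$ divides $\Delta$. Since $\Delta$ does not depend on $F$, both claims follow from its degree bound and (H2). $\square$

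By (2), the lemma applies to each value of $S$ used below. Since $\mu\in Z_m$, it is algebraic. Let $\Omega$ be its set of conjugates, and write $D=|\Omega|\le2n$ and $h_0=h(\mu)$. By (3), $Dh_0\ge\eta$.

**1. The sequence $f$ has at least two roots.**

Otherwise $f(k)=P(k)\gamma^k$, and $f^s$ has order at most $sm$ for every $s\geq 1$. Take $s=\lfloor L/\eta\rfloor+1$. The numbers $\mu,\mu^2,\dots,\mu^s$ lie in $Z_{sm}$. Their heights differ, so no two are conjugate. By (3), they and their conjugates have total height at least $s\eta>L$. This contradicts Lemma B.4.

**2. A lower bound for $h_0$.**

For $z\in\Omega$, let $f_z$ be the sequence of order at most $m$ that equals $z^e$ on $[\ell]$. It is unique by (R1), so $f_{\sigma z}=\sigma\circ f_z$ for every automorphism $\sigma$ of $\mathbb C$. In particular, $f_z$ is non-degenerate and has at least two roots. Let $\theta_z$ be its second greatest root divided by its greatest root.

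*Claim. If $z_1z_2=z_3z_4$ with all $z_i\in\Omega$, then $\theta_{z_i}=\theta_{z_j}$ for some $i\ne j$.*

By (R1), $f_{z_1}f_{z_2}=f_{z_3}f_{z_4}$. Regard this as an identity in the group ring of $\mathbb C^*$ over the field $\mathbb C(k)$, writing $[\gamma]$ for $\gamma^k$. The leading terms of the two sides agree and are units. Dividing by them gives
$$(1+u_1)(1+u_2)=(1+u_3)(1+u_4),\qquad u_i=c_i[\theta_{z_i}]+\text{terms of smaller class},$$
where $c_i\neq0$ and each $\theta_{z_i}$ has class smaller than $1$. Choose $i$ for which the class of $\theta_{z_i}$ is maximal. All terms of $u_1u_2$ and $u_3u_4$ have strictly smaller class. If $\theta_{z_i}$ differed from the other three, then $[\theta_{z_i}]$ would have coefficient $c_i$ on one side and $0$ on the other. This proves the claim.

Let $\nu$ be the largest size of a fiber of the map $z\mapsto\theta_z$. Let $\rho(w)$ be the number of pairs in $\Omega^2$ with product $w$. To count the solutions of $z_1z_2=z_3z_4$, choose the indices $i,j$ in the claim, then their two entries, and then a third entry. The fourth is determined, so
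$$\sum_w\rho(w)^2\le6\nu D^2.$$
By (H1), $2h_0\le h(z_1z_2)+h(z_1z_3)+h(z_2z_3)$ for all $z_1,z_2,z_3\in\Omega$. Averaging gives
$$\sum_w\rho(w)h(w)\ge\tfrac23D^2h_0.$$
Each product $w$ lies in $Z_{m^2}$ and has height at most $2h_0$. Lemma B.4 therefore gives $\sum_wh(w)^2\le2h_0L$, where the sum is over distinct products. By Cauchy–Schwarz, $\frac49D^4h_0^2\le12\nu D^2h_0L$, that is,
$$D^2h_0\le27\nu L.\tag{6}$$

To bound $\nu$, let $\theta$ be a value taken $\nu$ times. Consider all triples $(z,\gamma,\gamma')$ in which $z\in\Omega$ and $\gamma,\gamma'$ are roots of $f_z$. There are at most $Dm^2\le n^2$ of them, and automorphisms of $\mathbb C$ permute them. Hence $\deg\theta\le n^2$, and each conjugate of $\theta$ equals $\gamma'/\gamma$ for at least $\nu$ triples. Since $\theta$ is not a root of unity, (3) and Lemma B.2 give
$$\nu\eta\le\sum_{(z,\gamma,\gamma')}h(\gamma'/\gamma)\le2mD\cdot4m\,(qh_0+L/\ell).$$
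Together with (6), this yields
$$\eta^2\le\eta Dh_0\le216\,m^2L\,(qh_0+L/\ell).$$
By (2), $216m^2L^2/\ell\le\eta^2/2$. Therefore
$$h_0\ge\frac{\eta^2}{432\,qm^2L}=\frac{3L}T,\qquad\text{where }T=1296\,c_0^{-2}qm^2L^8.\tag{7}$$

**3. Amplification.**

Let $U^r$ be the span of the products of $r$ elements of $U$, with $U^0=\mathbb C$, and define $E^r$ in the same way. These spaces are shift-invariant. Their dimensions $S_r=\dim U^r$ satisfy $S_{r+1}\le mS_r$. They are unbounded, because $U^r$ contains the sequences $\mu^{sj}$ for $0\le s\le r$.

Take the least $r$ with $S_r\ge T$. Then $S:=S_{r+1}\le m^2T$, so $2(m+1)S\le\ell$ by (2).

We show that $F=F_{U^{r+1}}$ has level $S$. Taking products in (5) gives
$$E^{r+1}|_{[n]}=\{u\circ\pi:u\in U^{r+1}\}.$$
Since $S<n$, (R2) implies that $\dim E^{r+1}=S$. The sequences $k\mapsto g(a+qk)$ with $g\in E^{r+1}$ therefore share a monic recurrence of order $w\le S$. In other words,
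$$\sum_{s=0}^wp_s\,u(e(k+s))=0\qquad(u\in U^{r+1},\ 0\le k<\ell-w).$$
Apply this to the basis in (R2). It shows that $\sum_sp_st^{e(k+s)}$ vanishes at each root of $F$ to at least the multiplicity of that root. So $F$ has level $S$.

Finally, $U^{r+1}$ contains both $U^r$ and $\{j\mapsto\mu^ju(j):u\in U^r\}$. The multiset of roots of $F$ thus contains the multiset $R$ of roots of $F_{U^r}$, and it also contains $\mu R$. By (H1) and (7), counting with multiplicity,
$$\sum_{F(z)=0}h(z)\ge\frac12\sum_{z\in R}\big(h(z)+h(\mu z)\big)\ge\frac12S_rh_0\ge\frac32L.$$
This contradicts Lemma B.4 and completes the proof of Proposition B.1. $\square$

### B.5 PROOFS FOR MAIN THEOREMS

*Proof of Theorem 3.1.* Fix a class $a$. By Proposition B.1, $\pi(a+qk)=c+sk$ on $[\ell]$, for integers $c$ and $s\ne0$. Extend each coordinate of $y_j$ to $\mathbb Z$ as an element of $U$. The coordinates of $x_{a+qk}-y_{c+sk}$ have order at most $2m$ and vanish on $[\ell]$. Hence they vanish for all $k\in\mathbb Z$.

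Suppose that $c+sk\in[n]$ for some integer $k\notin[\ell]$. Then $x_{a+qk}$ equals one of $x_0,\dots,x_{n-1}$, although $a+qk\notin[n]$. This contradicts (4). The image of the class is therefore a full residue class modulo $|s|$ in $[n]$.

It follows that $n/|s|$ and $n/q$ both differ from $\ell$ by less than $1$. If $|s|\ne q$, this forces $n<2q(q+1)$, contrary to (1). Thus $s=\pm q$. $\square$

*Proof of Corollary 3.1.* The states are distinct by (4), so Theorem 3.1 applies. Of the two admissible orders, only the identity ends at the query. Any affine map consistent with the prompt therefore agrees with $x\mapsto Ax+b$ on $x_0,\dots,x_{n-2}$. The affine hull of $x_0,\dots,x_d$ contains the whole orbit, so the two maps generate the same future. $\square$

*Proof of Proposition 1.* Let $u_0,\dots,u_{q-1}$ be the standard basis of $\mathbb R^q$, and put $x_{a+qk}=(u_a,ku_a)$. This is a trajectory of the linear map $A$ defined by
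$$A(u_a,0)=(u_{a+1},0),\qquad A(0,u_a)=(0,u_{a+1})\qquad(a<q-1),$$
$$A(u_{q-1},0)=(u_0,u_0),\qquad A(0,u_{q-1})=(0,u_0).$$
Its eigenvalues are the $q$-th roots of unity, so its resonance order is $q$.

A permutation as in Theorem 3.1 has the form $\pi(a+qk)=a'+q(c_a\pm k)$, where $a\mapsto a'$ is a bijection of $[q]$ and the sign depends on $a$. Define an invertible linear map by $G(u_a,0)=(u_{a'},c_au_{a'})$ and $G(0,u_a)=(0,\pm u_{a'})$. Then $Gx_i=x_{\pi(i)}$, so $y_j=G^{-1}x_j$ is a trajectory of $G^{-1}AG$.

If $q\ge2$ and $q$ divides $n$, reverse only the class of $0$. The query is unchanged, while the target changes from $(u_0,(n/q)u_0)$ to $(u_0,-u_0)$. $\square$

## C PROOFS FOR SECTION 3.3

*Proof of Theorem 3.2.* For a tuple $I$ of $d+1$ distinct indices, let $\delta(I)$ be the determinant with columns $(1,x_i)$, $i\in I$. It is a polynomial in $(A,b,x_0)$. At the test point
$$A=\operatorname{diag}(z,\dots,z^d),\qquad b=0,\qquad x_0=(1,\dots,1),$$
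it becomes the Vandermonde product $\pm\prod(z^{i'}-z^i)$ over pairs $i<i'$ in $I$. This is a nonzero polynomial in $z$. The sum of its highest and lowest exponents is $d\sum_{i\in I}i$.

In particular, generically $A$ is invertible and any $d+1$ states are affinely independent. For $n=d+2$, this makes every order admissible.

Now let $n\ge d+3$, and let $\pi$ be neither the identity nor the reversal. Define $\tau(i)=\pi^{-1}(\pi(i)+1)$ on $J=[n]\setminus\{\pi^{-1}(n-1)\}$. The function $\tau(i)-i$ is not constant, since otherwise $\pi^{-1}$ would be affine. As $|J|\ge d+2$, there are tuples $I,I'$ in $J$, differing in one entry, with
$$\sum_{i\in I}(\tau(i)-i)\ne\sum_{i\in I'}(\tau(i)-i).$$
If $\pi$ is admissible, a single affine map sends $x_i$ to $x_{\tau(i)}$ for every $i\in J$. It multiplies all the determinants by the same factor, so
$$\delta(\tau I)\,\delta(I')=\delta(\tau I')\,\delta(I).$$
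At the test point, the two sides have different sums of highest and lowest exponents. This is therefore a nontrivial polynomial condition on $(A,b,x_0)$. There are finitely many $\pi$, and the theorem follows. $\square$

*Proof of Proposition 2.* Let $m=d+1$. Choose affinely independent points $x_0,\dots,x_{m-1}$, and continue by the moving average
$$x_{i+m}=\tfrac1m(x_i+\dots+x_{i+m-1}).$$
This is a trajectory of the affine map that sends $x_i$ to $x_{i+1}$ for $i<m$. The set $\Lambda$ consists of the roots of $mt^m-(1+\dots+t^{m-1})$. These are nonzero and satisfy $mt^{m+1}-(m+1)t^m+1=0$, so their inverses are algebraic integers.

Suppose that $t$ and $\zeta t$ lie in $\Lambda$, where $\zeta\ne1$ is a root of unity. Subtracting their equations gives
$$m(1-\zeta^{m+1})=(m+1)(1-\zeta^m)/t.$$
Here $\zeta^{m+1}\ne1$, since otherwise $\zeta^m=1$ as well. Put $\alpha=(1-\zeta^{m+1})/(m+1)\neq0$. Both $m\alpha$ and $(m+1)\alpha$ are algebraic integers, so $\alpha$ is one. But all its conjugates have modulus at most $2/(m+1)<1$, which is impossible. The system is thus non-resonant, and its states are distinct by (4).

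Take $n=2m-1$ and exchange $x_{m-2}$ with $x_{m-1}$. Every averaging window with $0\le i\le m-2$ contains both states. The new sequence therefore obeys the same recurrence, and it also starts with an affine basis. Hence it is a trajectory of a non-resonant system, with the same query. The window for $x_n$ contains position $m-1$ but not position $m-2$. The two targets therefore differ by $(x_{m-1}-x_{m-2})/m\ne0$. $\square$

*Proof of Corollary 3.2.* Let $\Phi(x)$ list the monomials in $x$ of degree at most $n$, and put
$$\psi(A,b,x_0)=\Big(x_{n-1},\ \frac1n\sum_{i\in[n]}\Phi(x_i)\Big).$$
By Newton's identities, the second component determines the polynomial $\prod_i(t-\langle u,x_i\rangle)$ in $(t,u)$. By unique factorization, it determines the multiset of states.

So $\psi$ determines $x_n$ on $\mathcal K$. In the non-resonant case this is Corollary 3.1, unless $x_0$ is a fixed point, in which case all states coincide and the claim is immediate. In the generic case it follows from Theorem 3.2 by the argument used for Corollary 3.1.

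Write $x_n=F\circ\psi$. Since $\mathcal K$ is compact, $\psi$ is a quotient map onto its image, so $F$ is continuous. It extends continuously to the ambient space by Tietze's theorem. One-hidden-layer ReLU networks with biases approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Choose such a network $\tilde F$ within $\epsilon/2$ of $F$ on $\psi(\mathcal K)$. It is globally $M$-Lipschitz for some $M\ge1$. Then choose a network $\tilde\Phi$ within $\epsilon/(2M)$ of $\Phi$ on the compact set of all possible states.

The constant coordinate of each token supplies the biases. The four layers are as follows.

- The first attention layer has $V=0$.
- The first MLP writes $\tilde\Phi(x_i)$ into unused coordinates.
- In the second attention layer, $Q$ and $K$ select the constant coordinate, so every score equals $1$. The layer writes $\frac1n\sum_j\tilde\Phi(x_j)$ into further unused coordinates of every token.
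- The second MLP applies $\tilde F$ to the token's own state and this average.

The output at the query is within $\epsilon$ of $x_n$, and it does not depend on the order of the examples. $\square$
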